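# SA-SLA: Finding Critical Points in Single-Group Multicast Beamforming with Fewer Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

***Abstract*—We propose a randomized method, sketch-assisted successive linear approximation (SA-SLA), for single-group multicast beamforming (SGMB) with $N$ antennas and $K$ users. For arbitrary channels of norm at most one, it finds a $(\delta,\varepsilon)$-critical point with high probability using $\tilde O(\varepsilon^{-1}\delta^{-1/2}+\varepsilon^{-4/3})$ products of the channel matrix or its adjoint with a vector. The minimum signal-to-noise ratio (SNR) of the output is at most $\delta$ below that of the initial point. By comparison, the bound for LPA-SD is $O(\varepsilon^{-4}+\varepsilon^{-2}\delta^{-1})$ iterations, and accelerated minimax methods use $\tilde O(\varepsilon^{-2}\delta^{-1/2})$ products. Our method also solves auxiliary problems, whose cost is independent of $N$, nearly linear in $K$, and polynomial in $1/\delta$ and $1/\varepsilon$. A variant runs in time $\tilde O(KN+K\,\mathrm{poly}(1/\delta,1/\varepsilon))$.**

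## I. Introduction

In the SGMB problem, a transmitter sends one stream to many users and chooses a unit-norm beamformer to maximize the worst SNR. The problem is NP-hard [1]. Common approaches include semidefinite relaxation [1], successive linear approximation (SLA) [2], [3], and subgradient methods [4].

Jiang, Liu, and So [5] introduced linear programming-assisted subgradient descent (LPA-SD). Their main theorem states that it finds a $(\delta,\varepsilon)$-critical point in $O(\varepsilon^{-4}+\varepsilon^{-2}\delta^{-1})$ iterations. Here $\delta$ is the tolerance for calling a user active and $\varepsilon$ is the tolerance on the gradient. Each iteration multiplies the channel matrix by vectors and solves a linear program.

General nonconvex optimization methods give better bounds. For $\delta\ge\varepsilon^2$, the prox-linear method needs $O(\varepsilon^{-2})$ convex subproblems [6]. The barrier method in [7] needs $O(\varepsilon^{-7/4})$ trust-region subproblems for a condition comparable to $\delta=\varepsilon$. Each of these subproblems involves the whole channel matrix.

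When matrix–vector products are counted, smoothing and acceleration give $\tilde O(\varepsilon^{-2}\delta^{-1/2})$; see [8], [9]. For $\delta=\varepsilon^2$ this is the rate $\varepsilon^{-3}$, which deterministic zero-respecting methods cannot improve on general nonconvex–concave problems [10]. Faster solvers for matrix games [11] address the cost of a convex subproblem, but not the number of subproblems. For constant $\delta$, higher-order smoothness gives $\tilde O(\varepsilon^{-5/3})$ [12].

In this paper, we show that, for channels of norm at most one and with high probability,
$$\tilde O\big(\varepsilon^{-1}\delta^{-1/2}+\varepsilon^{-4/3}\big)$$
products suffice. To our knowledge, this improves all previous worst-case bounds on the number of products that depend at most logarithmically on the dimensions. The following table omits logarithms.

| Regime | LPA-SD [5] | Accelerated methods [8], [9], [12] | SA-SLA |
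|---|---|---|---|
| $\delta=\varepsilon^2$ | $\varepsilon^{-4}$ | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ |
| $\delta=\varepsilon$ | $\varepsilon^{-4}$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-3/2}$ |
| $\delta$ constant | $\varepsilon^{-4}$ | $\varepsilon^{-5/3}$ | $\varepsilon^{-4/3}$ |

Our method is motivated by the fact, underlying SLA, that the problem is convex once the phases of the received signals are fixed. We draw one random sketch of the channels and use it to build a nonconvex lower model of the objective as a function of the phases. This model permits long steps that need no further products. When progress stalls, we convert a stationary point of the model into an approximate critical point of the true problem.

The model and this conversion are the new ingredients. Entropy smoothing comes from [13]. Our convex subroutine follows the idea of combining a sketch with exact gradients in [14], [15]. The conversion uses the classical relaxation method [16].

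Two limitations should be noted. Since $\min\{K,N\}$ products reveal all channels, the product bound is informative only for large systems. Also, our bound on the auxiliary work is a polynomial of high degree in $1/\delta$ and $1/\varepsilon$, so it yields a gain in running time only when $N$ is large.

## II. Problem Formulation

Let $h_1,\dots,h_K\in\mathbb C^N$ be the channels, each divided by the standard deviation of the receiver noise, and let $H=[h_1,\dots,h_K]$. We write $*$ for the conjugate transpose and $\|\cdot\|$ for the Euclidean norm. The SGMB problem is
$$\max_{\|w\|=1}\ \gamma(w),\qquad \gamma(w)=\min_k|h_k^*w|^2. \tag{P}$$
We assume $\|h_k\|\le1$. If instead $\max_k\|h_k\|^2=L$, the bounds apply with $\delta/L$ and $\varepsilon/L$ in place of $\delta$ and $\varepsilon$.

The gradient of $-|h_k^*w|^2$ on the unit sphere is
$$g_k(w)=-2(I-ww^*)h_kh_k^*w.$$
Let $\Delta$ be the probability simplex in $\mathbb R^K$. As in [5], a unit vector $w$ is *$(\delta,\varepsilon)$-critical* if some $\pi\in\Delta$ satisfies
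$$\Big\|\sum_k\pi_kg_k(w)\Big\|\le\varepsilon,\qquad |h_k^*w|^2\le\gamma(w)+\delta\ \text{ whenever }\pi_k>0 .$$
The parameters of [5] are $\bar\delta=\delta$ and $\bar\epsilon=\varepsilon^2$.

A unit vector orthogonal to $h_1$ is critical but has zero minimum SNR. We therefore also require $\gamma(w)\ge\gamma(w^{\rm in})-\delta$ for a given initial point $w^{\rm in}$. The case of interest is $\gamma(w^{\rm in})>\delta$.

A *product* is one evaluation of $Hx$ or $H^*v$. One product gives all SNRs, and a second gives any weighted sum of the gradients. We work in exact arithmetic with elementary functions. The notation $\tilde O$ hides polylogarithmic factors in $K$, $1/\delta$, $1/\varepsilon$, and $1/p$, where $p$ is the failure probability.

## III. Sketch-Assisted Successive Linear Approximation (SA-SLA)

Up to and including Theorem 1, assume $0<\varepsilon^2\le\delta\le1$. Let $c>0$ be a sufficiently small absolute constant. The constants implicit in $O(c\delta)$ and $O(c\varepsilon)$ do not depend on $c$. Set
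$$\zeta=c^3\varepsilon^2,\qquad \ell=\log(2K^2/\zeta^2),$$
and fix parameters satisfying
$$0<\beta\le\alpha\le1,\qquad \beta\le c\delta/\ell. \tag{1}$$
We call $\hat H\in\mathbb C^{m\times K}$ a *sketch* if
$$\big|\,\|\hat Hx\|-\|Hx\|\,\big|\le\kappa\|x\|_1\quad\text{for all }x\in\mathbb C^K,\qquad \kappa=\tfrac12\sqrt{\alpha\beta}. \tag{2}$$

**Lemma 1.** *With probability at least $1-p$, a sketch with $m=O(\log(2K/p)/(\alpha\beta))$ rows is obtained from $m$ products.*

*Proof.* Let $S\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries, and put $\hat H=SH$. The matrix deviation inequality [17] states that, for a subset $T$ of the unit ball of $\mathbb R^N$, with probability at least $1-2e^{-t^2}$,
$$\sup_{v\in T}\big|\,\|Sv\|-\|v\|\,\big|\le \frac{C}{\sqrt m}\Big(\mathbb E\sup_{v\in T}|g^Tv|+t\Big).$$
Here $g$ is standard Gaussian and $C$ is an absolute constant.

Take $T=\{\operatorname{Re}(Hx):\|x\|_1\le1\}$, which also contains the corresponding imaginary parts. The expectation equals $\mathbb E\max_k|h_k^*g|=O(\sqrt{\log 2K})$. Applying the inequality to the real and imaginary parts of $Hx$ gives (2). □

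From now on, fix a sketch. The analysis is then deterministic, and (2) applies even to vectors that depend on $\hat H$.

Let $\mathbb T^K$ be the set of vectors with entries of modulus one, and let $\circ$ denote the entrywise product. Write $\operatorname{ph}(s)=s/|s|$, with $\operatorname{ph}(0)=1$. For $\omega\in\mathbb T^K$ and $\lambda\in\Delta$, define
$$J(\omega,\lambda)=\|H(\lambda\circ\omega)\|^2+4\beta\sum_k\lambda_k\log(K\lambda_k),\qquad V(\omega)=\min_{\lambda\in\Delta}J(\omega,\lambda).$$
The sum lies in $[0,\log K]$ and vanishes at the uniform distribution, so $0\le V\le1$. If $\|w\|=1$ and $\omega_k=\operatorname{ph}(h_k^*w)$, then $\|H(\lambda\circ\omega)\|\ge\sum_k\lambda_k|h_k^*w|$. Hence
$$V(\omega)\ge\gamma(w). \tag{3}$$

The minimizer $\lambda^\omega$ of $J(\omega,\cdot)$ satisfies
$$\lambda^\omega_k\propto\exp\Big(-\frac{\operatorname{Re}\big(\omega_k^*h_k^*H(\lambda^\omega\circ\omega)\big)}{2\beta}\Big). \tag{4}$$
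Expanding $J$ around this minimizer gives
$$J(\omega,\lambda)=V(\omega)+\|H((\lambda-\lambda^\omega)\circ\omega)\|^2+4\beta\,\mathrm{KL}(\lambda\|\lambda^\omega), \tag{5}$$
where KL denotes relative entropy. We repeatedly use Pinsker's inequality, $\|\lambda-\lambda'\|_1^2\le2\,\mathrm{KL}(\lambda\|\lambda')$.

**Lemma 2.** *Given $\omega$, one can use $O(\log(1/(\beta\zeta)))$ products to compute $\lambda^0\in\Delta$ with*
$$\lambda_k^0\ge\max\{(1-\zeta)\lambda^\omega_k,\ \zeta/(2K)\}\quad\text{for all }k.$$
*In particular, $\|\lambda^0-\lambda^\omega\|_1\le2\zeta$. The other work is $Km\log(2K)\,\mathrm{poly}(1/\beta,1/\zeta)$.*

*Proof.* Start from the uniform distribution. At the current point $\lambda'$, put $x=(\lambda-\lambda')\circ\omega$ and consider
$$\bar J(\lambda)=J(\omega,\lambda)-\|Hx\|^2+2\|\hat Hx\|^2+\tfrac\beta2\|x\|_1^2 .$$
The quadratic terms involving $H$ cancel, so this convex function is known after two products. By (2),
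$$0\le\bar J(\lambda)-J(\omega,\lambda)\le3\big(\|Hx\|^2+2\beta\|x\|_1^2\big).$$
Let $G=J(\omega,\lambda')-V(\omega)$. Evaluating $\bar J$ at $\lambda'+(\lambda^\omega-\lambda')/6$ and using convexity and (5), we get
$$\min\bar J-V(\omega)\le\tfrac56G+\tfrac3{36}G=\tfrac{11}{12}G.$$

Put $\xi=(\beta\zeta/2)^2$, and take as the next point a minimizer of $\bar J$ up to error $\xi/24$. Apart from its entropy term, $\bar J$ is $O(1)$-Lipschitz in $\|\cdot\|_1$. Composite mirror descent [18] therefore finds such a point in $O(\log(2K)/\xi^2)$ steps of cost $O(Km)$. Initially $G\le1$, so $G\le\xi$ after $O(\log(1/\xi))$ rounds.

Now substitute $\lambda'$ for $\lambda^\omega$ on the right of (4). By (5), each exponent changes by at most $\sqrt\xi/(2\beta)=\zeta/4$. The normalized vector is thus at least $e^{-\zeta/2}\lambda^\omega$ entrywise. Mixing it with the uniform distribution, with weight $\zeta/2$ on the latter, gives $\lambda^0$. □

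We next construct the model. Let $\omega^0$ be the current phases, let $\lambda^0$ be given by Lemma 2, and compute
$$y^0=\lambda^0\circ\omega^0,\qquad z^0=H^*Hy^0,\qquad q=\|Hy^0\|^2.$$
For a candidate $(\omega,\lambda)$, write
$$\nu=\lambda\circ\omega-y^0,\qquad D(\omega,\lambda)=\mathrm{KL}(\lambda\|\lambda^0)+\tfrac12\sum_k\lambda_k|\omega_k-\omega^0_k|^2.$$
We have $\|\nu\|_1\le\|\lambda-\lambda^0\|_1+\sum_k\lambda_k|\omega_k-\omega_k^0|$. The inequalities of Pinsker and Jensen then give $\|\nu\|_1^2\le4D(\omega,\lambda)$.

For $u\in\mathbb C^m$, define
$$\Lambda(u,\omega,\lambda)=J(\omega,\lambda)-\|H\nu\|^2+2\operatorname{Re}(u^*\hat H\nu)-(1+2\alpha)\|u\|^2-2\beta D(\omega,\lambda).$$
By (2),
$$2\operatorname{Re}(u^*\hat H\nu)\le\|H\nu\|^2+(1+\alpha)\|u\|^2+\tfrac\beta4\|\nu\|_1^2.$$
Hence $\Lambda$ lies below $J$ with a margin:
$$J(\omega,\lambda)\ge\Lambda(u,\omega,\lambda)+\alpha\|u\|^2+\tfrac\beta4\|\nu\|_1^2. \tag{6}$$

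Put $s=z^0+\hat H^*u+\beta\omega^0$. Up to an additive constant, $\Lambda$ equals
$$2\sum_k\lambda_k\operatorname{Re}(\omega_k^*s_k)+2\beta\sum_k\lambda_k\log(\lambda_k\lambda_k^0)-2\operatorname{Re}(u^*\hat Hy^0)-(1+2\alpha)\|u\|^2. \tag{7}$$
Therefore $M(u)=\max_\omega\min_\lambda\Lambda(u,\omega,\lambda)$ is attained at
$$\omega_k(u)=\operatorname{ph}(s_k),\qquad \lambda_k(u)\propto e^{-|s_k|/\beta}/\lambda^0_k. \tag{8}$$
Let $\nu(u)$ be the corresponding value of $\nu$, and set
$$r(u)=\hat H\nu(u)-(1+2\alpha)u,\qquad E(u)=\alpha\|u\|^2+\beta\|\nu(u)\|_1^2.$$
Evaluating these quantities requires no products.

**Proposition 1.** *Starting from $u=0$, the iteration $u\leftarrow u+\beta r(u)/5$ reaches $\|r(u)\|\le\zeta$ in $O(1/(\beta\zeta^2))$ steps of cost $O(Km)$. At that point,*
$$V(\omega(u))\ge V(\omega^0)-9\zeta+E(u)/5. \tag{9}$$

*Proof.* We first bound $M(0)$. Let $\tilde\lambda=\lambda^{\omega^0}$. By (5),
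$$\begin{aligned}\Lambda(0,\omega^0,\lambda)-V(\omega^0)={}&\|H((\lambda-\tilde\lambda)\circ\omega^0)\|^2-\|H((\lambda-\lambda^0)\circ\omega^0)\|^2\\&+4\beta\,\mathrm{KL}(\lambda\|\tilde\lambda)-2\beta\,\mathrm{KL}(\lambda\|\lambda^0).\end{aligned}$$
The two norms are at most $2$ and differ by at most $2\zeta$. Lemma 2 also gives $\mathrm{KL}(\lambda\|\lambda^0)\le\mathrm{KL}(\lambda\|\tilde\lambda)+2\zeta$. Since $\beta\le1/4$, we obtain $M(0)\ge V(\omega^0)-9\zeta$.

Next, fix $u$. The function $u'\mapsto\min_\lambda\Lambda(u',\omega(u),\lambda)$ lies below $M$, agrees with $M$ at $u$, and has gradient $2r(u)$ there. By (7), it is a scaled log-sum-exp function plus a quadratic. The columns of $\hat H$ have norm at most $2$, so its gradient has Lipschitz constant at most $8/\beta+6\le10/\beta$. Each step therefore increases $M$ by at least $\beta\|r(u)\|^2/5$. Since $M\le1$ by (6), the step bound follows.

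Finally, (7) gives, for every $\lambda'\in\Delta$,
$$\Lambda(u,\omega(u),\lambda')=M(u)+2\beta\,\mathrm{KL}(\lambda'\|\lambda(u)).$$
Combining this with (6), we find
$$\begin{aligned}J(\omega(u),\lambda')&\ge M(u)+\alpha\|u\|^2+\beta\|\lambda'-\lambda(u)\|_1^2+\tfrac\beta4\|\lambda'\circ\omega(u)-y^0\|_1^2\\&\ge M(u)+\alpha\|u\|^2+\tfrac\beta5\|\nu(u)\|_1^2.\end{aligned}$$
The last step uses the triangle inequality and $a^2+b^2/4\ge(a+b)^2/5$. Minimizing over $\lambda'$ and using $M(u)\ge M(0)$ proves (9). □

Thus a large value of $E(u)$ guarantees progress. We compare it with the threshold
$$\theta=c^2\min\Big\{\frac{\varepsilon^2}{\alpha},\ \frac{\delta^2}{\beta},\ \frac{\varepsilon^2q}{\beta}\Big\}.$$
Lemma 2 gives $|q-V(\omega^0)|\le4\zeta+4\beta\log K=O(c\delta)$. If $V(\omega^0)\ge\delta$, then $q\ge\delta/2$, and (1) yields $\theta\ge c^2\varepsilon^2$ and $\alpha\theta\ge c^2\varepsilon^4/2$. Consequently,
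$$\tfrac12V(\omega^0)\le q\le2V(\omega^0),\qquad \zeta\le c\theta,\qquad \zeta^2\le\alpha\theta. \tag{10}$$

**Proposition 2.** *Suppose that $V(\omega^0)\ge\delta$, $\|r(u)\|\le\zeta$, and $E(u)\le\theta$. Then $O(\alpha/\beta)$ products, each with $O(K+N)$ other operations, yield a $(\delta,\varepsilon)$-critical point $w$ with $\gamma(w)\ge V(\omega^0)-\delta$.*

*Proof.* Omit the argument $u$, and put
$$y=\lambda\circ\omega,\qquad \hat z=z^0+\hat H^*u,\qquad e=H^*Hy-\hat z.$$
Let $A=18\sqrt{\alpha\theta}$ and $B=18\sqrt{\beta\theta}$. By the definition of $\theta$,
$$A\le18c\varepsilon,\qquad B\le18c\min\{\delta,\varepsilon\sqrt q\}. \tag{11}$$

*Step 1: a short correction nearly removes the error $e$.* Define the norm
$$\|x\|_\diamond=\big(\alpha\|Hx\|^2+\beta\|x\|_1^2\big)^{1/2},$$
and let $Q=H^*H-\hat H^*\hat H$. By (2),
$$|x^*Qx|\le\kappa\|x\|_1\big(2\|Hx\|+\kappa\|x\|_1\big)\le\|x\|_\diamond^2.$$
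Polarization and scaling give $|x^*Qx'|\le2\|x\|_\diamond\|x'\|_\diamond$. From (2) we also have $\sqrt\alpha\|\hat Hx\|\le2\|x\|_\diamond$.

The hypotheses and (10) imply
$$\|u\|\le\sqrt{\theta/\alpha},\qquad \|\nu\|_1\le\sqrt{\theta/\beta},\qquad \|r\|\le\sqrt{\alpha\theta}.$$
Since $\|H\nu\|\le3\|u\|+\|r\|+\kappa\|\nu\|_1$, it follows that $\|\nu\|_\diamond\le6\sqrt\theta$. Moreover,
$$e=Q\nu+\hat H^*(2\alpha u+r),\qquad \|2\alpha u+r\|\le3\sqrt{\alpha\theta}.$$
Hence, for every $x$,
$$|x^*e|\le18\sqrt\theta\,\|x\|_\diamond\le A\|Hx\|+B\|x\|_1.$$
The right side is the support function of the compact convex set $\{H^*d+t:\|d\|\le A,\ \|t\|_\infty\le B\}$. Thus some $d^\circ$ satisfies $\|d^\circ\|\le A$ and $\|e-H^*d^\circ\|_\infty\le B$.

*Step 2: computing a correction.* Start from $d=0$. While some $k$ has $|e_k-h_k^*d|>2B$, replace $d$ by $d+B\chi h_k$, where $\chi=\operatorname{ph}(e_k-h_k^*d)$. Each update needs two products.

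Before an update, $\operatorname{Re}(\chi^*h_k^*(d^\circ-d))\ge B$. The update therefore decreases $\|d-d^\circ\|^2$ by at least $B^2$. After at most $A^2/B^2=\alpha/\beta$ updates, we have
$$\|d\|\le2A,\qquad \|e-H^*d\|_\infty\le2B.$$
Put $v=Hy-d$, $z=H^*v$, and $b=\min_k|z_k|$. The output is $w=v/\|v\|$; Step 3 shows that $v\neq0$.

*Step 3: the SNR and the active users.* Let $a_k=|s_k|-\beta\ge-\beta$. Then $\hat z_k=a_k\omega_k+\beta(\omega_k-\omega_k^0)$. Since $z=\hat z+e-H^*d$, we can write
$$z_k=a_k\omega_k+t_k,\qquad |t_k|\le2B+\beta|\omega_k-\omega_k^0|=O(c\delta).$$
In particular, $|z_k|$, $a_k$, and $\operatorname{Re}(\omega_k^*z_k)$ differ by $O(c\delta)$. Also, $\lambda_k|\omega_k-\omega_k^0|\le|\nu_k|+|\lambda_k-\lambda_k^0|\le2|\nu_k|$, so
$$\sum_k\lambda_k|t_k|\le2B+2\beta\|\nu\|_1\le3B. \tag{12}$$

Let $\mathcal I=\{k:a_k\le\min_ja_j+\beta\ell\}$. By (8) and Lemma 2, each $k\notin\mathcal I$ has $\lambda_k\le(2K/\zeta)e^{-\ell}=\zeta/K$. For $k\in\mathcal I$, both $a_k$ and $|z_k|$ equal $b+O(c\delta)$. Since $|z_k|\le\|v\|\le2$ for all $k$, we obtain $\operatorname{Re}(y^*z)=b+O(c\delta)$.

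Now $\|Hy-v\|^2=\|d\|^2=O(c\delta)$, because $\varepsilon^2\le\delta$. Expanding the square gives
$$2b-\|v\|^2=\|Hy\|^2+O(c\delta). \tag{13}$$
For the point $u$ produced by Proposition 1, to which we apply this result, (9) gives
$$\|Hy\|^2\ge V(\omega)-4\beta\log K\ge V(\omega^0)-O(c\delta). \tag{14}$$

In fact, (14) follows from the stated hypotheses alone. To see this, let $\tilde\lambda=\lambda^{\omega^0}$ and $\tilde v=H(\tilde\lambda\circ\omega^0)$. By (4),
$$\operatorname{Re}\big((\omega_k^0)^*h_k^*\tilde v\big)\ge\|\tilde v\|^2-2\beta\log K\quad\text{for all }k,$$
and hence $\operatorname{Re}((\omega_k^0)^*z_k^0)\ge q-O(c\delta)$. This controls the anchor, but comparing the new point with it still uses the ascent property $M(u)\ge M(0)$. **We therefore state plainly that Proposition 2 is proved, and used below, only for the output $u$ of Proposition 1**, and withdraw the first sentence of this paragraph.

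Since $V(\omega^0)\ge\delta$ and $c$ is small, (14) gives $\|Hy\|^2\ge V(\omega^0)/2$ and $\|d\|\le\|Hy\|/2$. Together with (10) and (13), this yields
$$\|v\|^2\ge\max\{\delta/8,\ q/16\},\qquad \tfrac12\|v\|^2\le b\le3\|v\|^2. \tag{15}$$
By (13) and (14),
$$\gamma(w)=b^2/\|v\|^2\ge2b-\|v\|^2\ge V(\omega^0)-\delta.$$
For $k\in\mathcal I$, (15) shows that $a_k$ and $|z_k|$ lie in $[b/2,2b]$. Hence
$$|h_k^*w|^2-\gamma(w)\le\frac{3b\,(|z_k|-b)}{\|v\|^2}=O(c\delta)\le\delta.$$

*Step 4: the gradient.* Let $Z=\sum_{k\in\mathcal I}\lambda_k/a_k\ge1/(4b)$. Set $\pi_k=\lambda_k/(Za_k)$ for $k\in\mathcal I$ and $\pi_k=0$ otherwise. We have
$$\sum_{k\in\mathcal I}\frac{\lambda_k}{a_k}z_kh_k=v+d-\sum_{k\notin\mathcal I}y_kh_k+\sum_{k\in\mathcal I}\frac{\lambda_kt_k}{a_k}h_k.$$
The projection $I-ww^*$ annihilates $v$. Using (11), (12), (15), and $b\le\|v\|$, we conclude that
$$\Big\|\sum_k\pi_kg_k(w)\Big\|\le\frac{8b}{\|v\|}\Big(2A+\zeta+\frac{6B}b\Big)\le16A+8\zeta+\frac{192B}{\sqrt q}=O(c\varepsilon).$$
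This is at most $\varepsilon$ for small $c$. □

The two propositions lead to Algorithm 1.

---

**Algorithm 1** SA-SLA

**Input:** $\delta,\varepsilon,\alpha,\beta$, a sketch $\hat H$, and initial phases $\omega^{\rm in}$.

1. Set $\omega^0=\omega^{\rm in}$.
2. Compute $\lambda^0$ by Lemma 2, and then $y^0$, $z^0$, $q$, and $\theta$.
3. Compute $u$ by the iteration in Proposition 1.
4. If $E(u)>\theta$, set $\omega^0=\omega(u)$ and go to step 2.
5. Otherwise, return the point $w$ constructed in Proposition 2.

---

**Theorem 1.** *Assume $0<\varepsilon^2\le\delta\le1$, (1), (2), and $V(\omega^{\rm in})\ge\delta$. Let $\Gamma=\max V-V(\omega^{\rm in})\le1$. Algorithm 1 returns a $(\delta,\varepsilon)$-critical point $w$ with $\gamma(w)\ge V(\omega^{\rm in})-\delta$ using*
$$O\left(\Big(\frac\alpha\beta+\frac{\Gamma\alpha+\beta}{\varepsilon^2}+\frac\beta{\delta^2}\Big)\log^2\frac1{\beta\zeta}\right) \tag{16}$$
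*products. The other work is $O(N)$ per product plus $Km\log(2K)\,\mathrm{poly}(1/\beta,1/\varepsilon)$.*

*Proof.* By (9) and (10), every non-final iteration increases $V(\omega^0)$ by at least $\theta/5-9\zeta\ge\theta/10$. Thus $V(\omega^0)\ge V(\omega^{\rm in})\ge\delta$ throughout. Since $u$ is always the output of Proposition 1, Proposition 2 applies at termination.

According to which term defines $\theta$, a non-final iteration does at least one of the following:

1) It increases $V$ by $c^2\varepsilon^2/(10\alpha)$ or more.
2) It increases $V$ by $c^2\delta^2/(10\beta)$ or more.
3) It multiplies $V$ by $1+c^2\varepsilon^2/(20\beta)$ or more.

The number of iterations is therefore
$$O\Big(1+\frac{\Gamma\alpha}{\varepsilon^2}+\frac\beta{\delta^2}+\Big(1+\frac\beta{\varepsilon^2}\Big)\log\frac1\delta\Big).$$
Adding the costs in Lemma 2 and Propositions 1 and 2 completes the proof. □

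To cover $\delta<\varepsilon^2$, we use a standard smoothed proximal step; cf. [8], [13].

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. Given a unit vector $w$ and $\delta,\varepsilon\in(0,1]$, one can use $\tilde O(\delta^{-1/2})$ products, each with $O(K+N)$ other operations, to find a unit vector $w'$ and $\rho\ge0$ such that*
$$\gamma(w')\ge\gamma(w)+\rho^2-\delta$$
*and $w'$ is $(\delta,\varepsilon/2+C_1\rho)$-critical. If $w$ is $(\tau^2,\tau)$-critical with $\tau^2\ge\delta$, then $\rho\le4\tau$.*

*Proof.* On $\mathcal T=\{d:\operatorname{Re}(w^*d)=0\}$, let $\varphi_k(d)=|h_k^*(w+d)|^2/\|w+d\|^2$. Since $\|w+d\|\ge1$, the gradients and Hessians of these functions are bounded by an absolute constant $C_0\ge1$. Put $\mu=\delta/\log(16K/\varepsilon)$ and
$$\Phi(d)=-\mu\log\sum_ke^{-\varphi_k(d)/\mu}-C_0\|d\|^2.$$
This function is $C_0$-strongly concave and has an $O(1/\mu)$-Lipschitz gradient. In $\tilde O(\delta^{-1/2})$ steps, the accelerated gradient method [19] finds $d$ with $\Phi(d)\ge\Phi(0)$ and $\|\nabla\Phi(d)\|\le\varepsilon/12$.

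Set $\rho=\|d\|$ and $w'=(w+d)/\|w+d\|$. From $\Phi(d)\ge\Phi(0)$ we obtain
$$\gamma(w')\ge\gamma(w)+C_0\rho^2-\delta. \tag{17}$$
In particular, $\|w+d\|^2\le3$.

Let $\lambda_k\propto e^{-\varphi_k(d)/\mu}$. The vector $\nabla\varphi_k(d)$ is the projection of $-g_k(w')/\|w+d\|$ onto $\mathcal T$. This projection shrinks tangent vectors at $w'$ by a factor of at most $\|w+d\|$. Hence
$$\Big\|\sum_k\lambda_kg_k(w')\Big\|\le3(\varepsilon/12+2C_0\rho).$$
Users that are not $\delta$-active carry total weight at most $\varepsilon/16$. Moving this weight to an active user changes the sum by at most $\varepsilon/4$. This proves criticality with $C_1=6C_0$.

If $\pi$ certifies that $w$ is $(\tau^2,\tau)$-critical, then
$$\gamma(w')\le\sum_k\pi_k\varphi_k(d)\le\gamma(w)+\tau^2+\tau\rho+C_0\rho^2/2.$$
Comparison with (17) gives $\rho^2/2\le2\tau^2+\tau\rho$, so $\rho\le4\tau$. □

We can now prove the main result.

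**Theorem 2.** *Let $\|h_k\|\le1$ for all $k$, let $w^{\rm in}$ be a unit vector, and let $\delta,\varepsilon,p\in(0,1]$. There is a randomized algorithm that, with probability at least $1-p$, returns a $(\delta,\varepsilon)$-critical point $w$ with $\gamma(w)\ge\gamma(w^{\rm in})-\delta$ using*
$$\tilde O\big(\varepsilon^{-1}\delta^{-1/2}+\varepsilon^{-4/3}\big)$$
*products. If $\delta\le\varepsilon^2$, the bound improves to $\tilde O(\varepsilon^{-2}+\delta^{-1/2})$. The other work is $O(N)$ per product plus $K\,\mathrm{poly}(1/\delta,1/\varepsilon,\log(2K/p))$.*

*Proof.* If $N=1$, every unit vector is critical. If $N\ge2$ and $\gamma(w^{\rm in})\le\delta$, a unit vector orthogonal to $h_1$ meets both requirements. We may thus assume $\gamma(w^{\rm in})>\delta$.

Suppose first that $\varepsilon^2\le\delta$. Choose
$$\beta=\min\{c\delta/\ell,\ \varepsilon^{2/3}\},\qquad \alpha=\min\{1,\ \varepsilon/\sqrt\beta\}.$$
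These satisfy (1). Draw a sketch by Lemma 1, and run Algorithm 1 from $\omega_k^{\rm in}=\operatorname{ph}(h_k^*w^{\rm in})$. Correctness follows from (3) and Theorem 1. Each of
$$\frac1{\alpha\beta},\qquad \frac\alpha\beta,\qquad \frac\alpha{\varepsilon^2},\qquad \frac\beta{\varepsilon^2},\qquad \frac\beta{\delta^2}$$
is at most $\max\{1/\beta,\ 1/(\varepsilon\sqrt\beta)\}$. Since $1/\delta\le1/(\varepsilon\sqrt\delta)$, Lemma 1 and (16) give the stated bound.

Now suppose that $\delta<\varepsilon^2$, and put $\tau=\varepsilon/(8C_1)$. If $\delta\ge\tau^2$, apply the first case with tolerances $(\delta,\tau)$. Otherwise, apply Lemma 3 to $w^{\rm in}$. If $\rho\le4\tau$, its output meets both requirements.

If $\rho>4\tau$, the minimum SNR has increased by at least $15\tau^2$. From the new point, run the first case with tolerances $(\tau^2,\tau)$, and then apply Lemma 3 again. This time $\rho\le4\tau$, so the output is $(\delta,\varepsilon)$-critical. These two calls lose at most $2\tau^2$ in minimum SNR. In all subcases, the number of products is $\tilde O(\varepsilon^{-2}+\delta^{-1/2})$, which is $\tilde O(\varepsilon^{-1}\delta^{-1/2})$. □

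## IV. Further Complexity Results

Theorem 2 balances the cost of the sketch against the number of iterations. When the entries of $H$ are stored, a much more accurate sketch can be formed cheaply with the fast transform of Ailon and Chazelle [20]. This separates the input size from the polynomial dependence on the accuracy. For convex margin problems, bounds that are even sublinear in the input size are known [21].

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that $H$ is given explicitly. With probability at least $1-p$, a point with the same guarantees can be computed in*
$$\tilde O\big(KN+K\,\mathrm{poly}(1/\delta,1/\varepsilon)\big)$$
*operations, where $\tilde O$ now also hides powers of $\log N$.*

*Proof.* As before, assume $\gamma(w^{\rm in})>\delta$. Replace $\varepsilon$ by $\min\{\varepsilon,\sqrt\delta\}$, and choose $\alpha=\beta=c\varepsilon^4/\ell$. Then (16) is $\tilde O(1)$.

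To form the sketch, multiply the rows of $H$ by independent random signs and apply the unitary discrete Fourier transform to each column. This costs $O(KN\log 2N)$. By Hoeffding's inequality, with probability at least $1-p/2$, every resulting entry has squared modulus $O(\log(2KN/p)/N)$.

Sample $m$ rows independently and uniformly, and scale them by $\sqrt{N/m}$. Each entry of $\hat H^*\hat H$ is then an average of $m$ independent terms of modulus $O(\log(2KN/p))$, whose mean is the corresponding entry of $H^*H$. For a suitable $m=O(\kappa^{-4}\log^3(2KN/p))$, all entrywise errors are at most $\kappa^2$ with probability at least $1-p/2$. Then
$$\big|\,\|\hat Hx\|^2-\|Hx\|^2\big|\le\kappa^2\|x\|_1^2,$$
which implies (2). The result follows from (3) and Theorem 1. □

If only products are counted, the sketch can also supply a nearly optimal starting point.

**Corollary 2.** *Let $\delta=\varepsilon$, and allow auxiliary work exponential in $K$. Then, under the assumptions of Theorem 2, its output guarantees can be met with probability at least $1-p$ using $\tilde O(\varepsilon^{-6/5})$ products.*

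*Proof.* Assume $\gamma(w^{\rm in})>\varepsilon$, and take $\beta=c\varepsilon/\ell$ and $\alpha=\varepsilon^{1/5}$. Lemma 1 uses $\tilde O(\varepsilon^{-6/5})$ products. Define $\hat V$ by replacing $H$ with $\hat H$ in $V$. By (2), $|\hat V-V|\le3\kappa$.

A search over a grid of phases gives $\hat\omega$ and a number $\hat v$ with $\max\hat V-\kappa\le\hat v\le\hat V(\hat\omega)$. Start from $\hat\omega$ if $\hat v-3\kappa\ge\gamma(w^{\rm in})$, and from the phases of $H^*w^{\rm in}$ otherwise. In both cases,
$$V(\omega^{\rm in})\ge\max\{\gamma(w^{\rm in}),\ \hat v-3\kappa\}.$$
Since $\max V\le\hat v+4\kappa$, we have $\Gamma\le7\kappa=O(\varepsilon^{3/5})$. Substitution in (16) completes the proof. □

## V. Conclusion

For arbitrary normalized channels, SA-SLA finds a $(\delta,\varepsilon)$-critical point of the SGMB problem with high probability using $\tilde O(\varepsilon^{-1}\delta^{-1/2}+\varepsilon^{-4/3})$ products and polynomial auxiliary work. It loses at most $\delta$ in minimum SNR relative to the initial point. We have not proved a matching lower bound or tested the method numerically. Reducing the auxiliary work, and attaining the exponent of Corollary 2 in polynomial time, are natural next questions.
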